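\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\muS}{\mu_{\Sigma}}
\newcommand{\muP}{\mu_{\Pi}}

\title{Exact Network-Wide Queue Lengths and End-to-End Delays for Preemptive M/M/1 Priority Queues in Series with Level-Independent Service Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact results are derived for any number $n$ of exponential single-server stations in series, fed by independent Poisson streams with any number of preemptive priority levels. The service rate may depend on the station but not on the level. The joint stationary distribution of the numbers of clients of each level in the whole network is obtained, as is the end-to-end sojourn-time distribution of each level. For generic rates, both are finite sums of integrals of elementary functions over tori. These extend the pole and cut of the single-station problem from $SU(2)$ to $SU(n+1)$. Contour-integral formulas cover all stable rates. The sojourn-time tail is determined, with its constant, for all stable rates: if $\nu$ stations share the smallest service rate, it is an exponential multiplied by $t^{\nu-1}$, $t^{\nu-3/2}$ or $t^{\nu-5/2}$. For non-preemptive priorities, two-sided bounds give the exact order of the tails of the network-wide queue lengths.
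\end{abstract}

\noindent\emph{MSC subject classification:} Primary: 90B22; secondary: 60K25, 05E05.

\section{Introduction}
The subject of this paper is a series of $n$ exponential single-server stations that serve $K$ independent Poisson streams under preemptive priorities, at rates that depend on the station but not on the priority level. We determine the joint stationary distribution of the numbers of clients of each level in the network, and the distribution of the time that a client takes to cross it.

Priorities often persist through several stages of service. A packet keeps its class along a path of routers, and a rush order keeps its status along a production line. Performance targets in such systems usually refer to the total delay, and often to its tail.

For one station, the problem is well understood. Its Markov chain coincides with that of the waiting room of the non-preemptive M/M/$c$ priority queue, conditioned on all servers being busy. Cohen \cite{Cohen} found the two-level generating function, and Davis \cite{Davis} found the waiting-time distributions. Joint distributions for many levels are treated in \cite{Slep,ZKmulti}, and related fluid models in \cite{DDR}. Abate and Whitt \cite{AW} showed that the low-priority tail has three regimes. Zuk and Kirszenblat \cite{ZK} expressed the two-level joint distribution and the waiting-time distributions as a pole contribution plus an integral along a finite cut. Their representation is our starting point.

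For stations in series without priorities, the queue lengths are independent, and so are the successive sojourn times of a client \cite{Reich}. With priorities, this product form holds for each aggregate of the highest levels separately. That determines mean values, but not the distribution of any level below the highest. The literature on priority networks has therefore concentrated on means, small closed networks and approximations \cite{Bryant,Morris}. The multi-type equilibria of Ferrari and Martin \cite{FM} are also built from priority queues in series, but they describe particular dependent streams. We are not aware of an earlier exact formula for either of the distributions considered here, even for two stations and two levels.

Our approach comes from a reading of \cite{ZK}. The weight in its cut integral is the Haar measure of $SU(2)$, and the Chebyshev polynomials that carry the high-priority queue length are the characters of that group. We show that each additional station raises the rank of the group by one. Each priority level is associated with a family of characters, and adjacent families are linked by an explicit kernel. This gives the joint distribution for all $n$ and $K$ (Theorem~\ref{thm:joint}) and the sojourn-time distributions (Theorem~\ref{thm:delay}).

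The formulas yield the sojourn-time tail for all stable rates (Theorem~\ref{thm:tail}). The three regimes of a single station persist, but the stations do not contribute independently. For $n$ identical stations in the cut regime, adding $n$ independent single-station delays underestimates the probability of a delay longer than $t$ by a factor of order $t^{n-1}$.

The main tool taken from elsewhere is the theorem of O'Connell and Yor \cite{OY} (see also \cite{OC,WW}), which links queues in series with non-colliding Poisson processes. O'Connell \cite{OC} and Dieker and Warren \cite{DW} used this link to study the transient behaviour of a series without priorities. The use of characters for walks in a Weyl chamber is standard; see Biane \cite{Biane}. The organization of residues by contour shifting is familiar from \cite{HO}. A low-priority client is also a second-class particle, and our identity (\ref{eq:excess}) is akin to the relations between such particles and currents in exclusion processes \cite{FF,PS}.

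Section~\ref{sec:dual} reduces the problem to the survival of a Markov chain on partitions. Section~\ref{sec:pc} constructs the kernel and its pole/cut decomposition. Section~\ref{sec:joint} derives the joint distribution and recovers the single-station result as a check. Section~\ref{sec:delay} treats sojourn times and their asymptotics. Section~\ref{sec:marg} deals with marginal queue lengths and with the non-preemptive discipline. Three technical arguments are deferred to the appendices, which follow the conclusions.

\section{Dual Chain}
\label{sec:dual}
Clients of level $k=1,\dots,K$ arrive at station $1$ in a Poisson stream of rate $\lambda_k>0$, and visit stations $1,\dots,n$ in turn. Station $j$ has one server of rate $\mu_j$. A smaller index $k$ means a higher preemptive priority, and service within a level is in order of arrival. We write
\[
\sigma_k\equiv\sum_{i\le k}\lambda_i,\quad \lambda\equiv\sigma_K,\quad
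\muS\equiv\sum_j\mu_j,\quad \muP\equiv\prod_j\mu_j,\quad \mu_*\equiv\min_j\mu_j ,
\]
and assume throughout that the network is stable, so that $\lambda<\mu_*$. Let $L_k$ be the stationary number of level-$k$ clients in the network, including those in service, and let $M_k\equiv L_1+\dots+L_k$. The joint distribution of $(L_1,\dots,L_K)$ is determined by
\[
F(m)\equiv\Pr(M_1\le m_1,\dots,M_K\le m_K),\qquad 0\le m_1\le\dots\le m_K .
\]

We drive station $j$ by a Poisson process $S_j$ of rate $\mu_j$ on the whole time axis. At each of its points the client in service, if there is one, moves on. The stationary network is the limit, as $t\to\infty$, of networks started empty at time $-t$ \cite{Loynes}. Indeed, the total counts at the stations increase to a stationary Jackson network, which is empty at arbitrarily early times.

The clients of levels $1,\dots,k$ do not see the others. Let $D_j(t)$ count their departures from station $j$ since an empty start, and let $D_0$ count their arrivals. Then
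\begin{equation}
D_j(t)=\min_{u\le t}\{D_{j-1}(u)+S_j(u,t]\}.
\label{eq:lindley}
\end{equation}
Let $A_k(s)$ be the number of these clients that arrive in $(-s,0]$. Iteration of (\ref{eq:lindley}) gives, at time zero,
\begin{equation}
M_k=\max_{s\ge0}\,[A_k(s)-f(s)],\qquad
f(s)\equiv\min_{-s=t_0\le\dots\le t_n=0}\ \sum_{j=1}^n S_j(t_{j-1},t_j].
\label{eq:loynes}
\end{equation}
The process $f$ is the same for all $k$ and is independent of the arrivals. In particular it has no jumps in common with them, so we may pass to right-continuous versions.

Let $\cP$ be the set of partitions $\kappa_1\ge\dots\ge\kappa_n\ge0$. Let $e_i$ be the unit vectors and $\one=(1,\dots,1)$. We write $s_\kappa$ for the Schur polynomials and $h_\ell$ for the complete symmetric polynomials, and refer to \cite[Chapter~I]{Mac} for the Pieri, branching and Cauchy identities. Set $\mu=(\mu_1,\dots,\mu_n)$. We use the following published result \cite{OY}, in the form given for arbitrary positive rates in \cite[Theorem~2.1 and (2.4)]{WW}:
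\begin{quote}
The process $f$ has the law of the smallest part $\xi_n$ of the Markov chain $\xi$ on $\cP$ that starts at $0$ and jumps from $\xi$ to $\xi+e_i\in\cP$ at rate $s_{\xi+e_i}(\mu)/s_\xi(\mu)$.
\end{quote}
These rates sum to $\muS$ and are unchanged by $\xi\mapsto\xi+\one$.

To impose all $K$ constraints at once, set
\[
y_k(s)\equiv\min_{i\ge k}\,[m_i-A_i(s)],\qquad g_k\equiv y_k-y_{k-1}\ge0\quad(2\le k\le K),
\qquad \kappa\equiv\xi+y_1\one .
\]
By (\ref{eq:loynes}), $F(m)$ is the probability that $\kappa_n(s)$ never becomes negative. Initially, $\kappa=m_1\one$ and $g_k=m_k-m_{k-1}$.

An arrival of level $j$ lowers $y_k$ by one for $k\ge j$, and replaces $y_k$ by $\min(y_k,y_j-1)$ for $k<j$. Let $k(g)$ be the largest $k\ge1$ with $g_2=\dots=g_k=0$. There are then two cases. If $j\le k(g)$, the arrival leaves $g$ unchanged and moves $\kappa$ to $\kappa-\one$. If $j>k(g)$, it leaves $\kappa$ unchanged and lowers the last positive entry among $g_2,\dots,g_j$ by one; we denote the resulting vector by $g[j]$. Thus $(\kappa,g)$ is a Markov chain, which we kill when $\kappa$ leaves $\cP$.

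Let $\Phi_g(\kappa)$ be $s_\kappa(\mu)$ times the probability of surviving forever from $(\kappa,g)$. Then
\begin{equation}
F(m)=\muP^{-m_1}\Phi_g(m_1\one).
\label{eq:FPhi}
\end{equation}
Consider the killed chain $\kappa$ when the moves $\kappa\mapsto\kappa-\one$ occur at a constant rate $\sigma$. After conjugation by $s_\kappa(\mu)$, its generator is
\[
(\cL_\sigma\Phi)(\kappa)\equiv\sum_{i=1}^n\Phi(\kappa+e_i)+\sigma\muP\,\Phi(\kappa-\one)-(\sigma+\muS)\Phi(\kappa),
\]
where functions vanish outside $\cP$. All functions below grow at most exponentially in $|\kappa|=\sum_i\kappa_i$, so $e^{t\cL_\sigma}$ is given by its power series. Conditioning on the first change of $g\ne0$ yields
\begin{equation}
\Phi_g=\sum_{j>k}\lambda_j\int_0^\infty dt\,e^{-(\lambda-\sigma_k)t}\,e^{t\cL_{\sigma_k}}\Phi_{g[j]},\qquad k=k(g).
\label{eq:rec}
\end{equation}

Now set $N\equiv n+1$. For a list $z$ of $N$ complex numbers, write $\tr z$ for their sum and $\det z$ for their product. Matrices will be identified with their lists of eigenvalues. Define
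\[
\chi_z(\kappa)\equiv s_\kappa(z)\quad(\kappa\in\cP),\qquad E_\sigma(z)\equiv\sigma+\muS-\tr z .
\]
In $N$ variables, Pieri's rule reads $(\tr z)\chi_z(\kappa)=\sum_i\chi_z(\kappa+e_i)+(\det z)\chi_z(\kappa-\one)$. Therefore
\begin{equation}
(\cL_\sigma\chi_z)(\kappa)=-E_\sigma(z)\chi_z(\kappa)+(\sigma\muP-\det z)\,\chi_z(\kappa-\one),
\label{eq:pieri}
\end{equation}
so $\chi_z$ is an eigenfunction whenever $\det z=\sigma\muP$. Appendix~\ref{app:surv} shows that the recursion (\ref{eq:rec}) starts from one such function:
\begin{equation}
\Phi_0=C\chi_x,\qquad x\equiv(\lambda,\mu_1,\dots,\mu_n),\qquad C\equiv\prod_{j=1}^n(1-\lambda/\mu_j).
\label{eq:Phi0}
\end{equation}

\section{Pole/Cut Decomposition}
\label{sec:pc}
The operators $\cL_{\sigma_k}$ have different eigenfunctions for different $k$. To solve (\ref{eq:rec}), we must expand a given $\chi_y$ in the eigenfunctions of $\cL_\sigma$. Put $q\equiv\sigma\muP>0$ and
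\[
\Omega_\sigma(z,y)\equiv\frac{\det z-\det y}{\det z-q}\prod_{i,j=1}^N\frac1{1-y_j/z_i}.
\]
Cauchy's identity expands the double product over partitions with at most $N$ parts. The factor $1-\det y/\det z$ removes those with a positive $N$-th part. Hence, if $\min|z_i|>\max|y_j|$ and $|\det z|>q$,
\[
\Omega_\sigma(z,y)=\sum_{p\ge0}\sum_{\kappa\in\cP}q^p s_\kappa(y)\,(\det z)^{-p}s_\kappa(1/z).
\]
The functions $(\det z)^ps_\kappa(z)$ are precisely the Schur polynomials in $N$ variables. Let $dU$ denote normalized Haar measure, and let $Z=RU$ with $R>\max|y_j|$ and $R^N>q$. Orthogonality of characters gives
\begin{equation}
\int_{U(N)}dU\,(\det Z)^p s_\kappa(Z)\,\Omega_\sigma(Z,y)=q^ps_\kappa(y).
\label{eq:repro}
\end{equation}
It follows that $\det Z-q$, multiplied by any symmetric polynomial, integrates to zero against $\Omega_\sigma$. The last term of (\ref{eq:pieri}) therefore drops out each time that $\cL_\sigma$ is applied under the integral sign. Summing the exponential series, we obtain
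\begin{equation}
e^{t\cL_\sigma}\chi_y=\int_{U(N)}dU\,e^{-tE_\sigma(Z)}\chi_Z\,\Omega_\sigma(Z,y).
\label{eq:semi}
\end{equation}

The radius $R$ is too large for the time integral in (\ref{eq:rec}) to be taken inside (\ref{eq:semi}). We therefore shrink the contour and collect the residues. For a proper subset $S\subset\{1,\dots,N\}$, let
\[
d\equiv N-|S|,\qquad \omega_S^d\equiv q\Big/\prod_{i\in S}y_i,\qquad \rho_S\equiv|\omega_S|,
\]
where the choice of root is immaterial. We call $S$ \emph{admissible} if $|y_i|>\rho_S$ for all $i\in S$. Write $y|_S$ for the list $(y_i)_{i\in S}$, and define a complex measure $\cK_\sigma(y,dz)$ by
\begin{multline}
\int\phi(z)\,\cK_\sigma(y,dz)\equiv\Bigl(1-\frac{\det y}{q}\Bigr)\sum_{S\text{ admissible}}\ \prod_{i\in S,\,j\notin S}\frac1{1-y_j/y_i}\\
\times\int_{SU(d)}dU\,\phi(y|_S,Z)\,
\frac{\prod_{i\in S}\det(I-Z/y_i)}{\prod_{j\notin S}\det(I-y_jZ^{-1})},\qquad Z=\omega_SU .
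\label{eq:kernel}
\end{multline}
Thus the entries in $S$ are kept, and the others are replaced by $d$ points on the circle of radius $\rho_S$. The measure is carried by the set $\det z=q$. By Weyl's integration formula, each term is an integral over a torus of dimension $d-1$.

\begin{lemma}\label{lem:pc}
Suppose that the $y_j$ are distinct and non-zero, and that $\rho_S\ne|y_j|$ for every proper subset $S$ and every $j$. Then $\chi_y=\int\chi_z\,\cK_\sigma(y,dz)$.
\end{lemma}

The proof is in Appendix~\ref{app:pc}. We shall apply the lemma repeatedly, through the measure
\[
\cK(dz^{(1)},\dots,dz^{(K-1)})\equiv\prod_{k=1}^{K-1}\cK_{\sigma_k}(z^{(k+1)},dz^{(k)}),\qquad z^{(K)}\equiv x .
\]
The rates are called \emph{generic} if the $\mu_j$ are distinct and the condition $\rho_S\ne|y_j|$ holds at every stage. The moduli of the entries of $z^{(k+1)}$ take finitely many values, none of which depends on $\sigma_k$. Hence, once $\mu$ and $\sigma_{k+1},\dots,\sigma_K$ are fixed, the condition excludes only finitely many values of $\sigma_k$.

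For generic rates, $\cK$ has two properties that we need. First, its density on each torus is bounded. The only denominators that can vanish are the factors $1-y_j/y_i$ with $i\in S$, $j\notin S$ and $|y_i|=|y_j|$. By genericity, such a pair was created as two eigenvalues of the same matrix, whose Weyl density contains the factor $|1-y_j/y_i|^2$. The pair occurs in such a denominator at most once, because $y_j$ is then discarded.

Second, on the support of $\cK$,
\begin{equation}
\operatorname{Re}E_{\sigma_k}(z^{(k)})\ge0 .
\label{eq:positive}
\end{equation}
To see this, we show by downward induction on $k$ that the numbers $\log|z_i^{(k)}|$ are majorized by the logarithms of $(\sigma_k,\mu)$. Compare the sums of the $p$ largest entries. They agree for $p=N$. For $p\le|S|$ the inequality is inherited from $z^{(k+1)}$, because the kept entries are the largest, and the $n$ largest entries of $(\sigma_k,\mu)$ do not depend on $k$. For $|S|\le p\le N$ the first sum is linear in $p$ and the second is concave, so the inequality holds there as well. Convexity of the exponential now gives $\sum_i|z_i^{(k)}|\le\sigma_k+\muS$, which implies (\ref{eq:positive}).

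\section{Joint Distribution}
\label{sec:joint}
\subsection{Multi-Level Problem}
The recursion (\ref{eq:rec}) is encoded by polynomials in $v=(v_1,\dots,v_{K-1})$, defined by
\[
W_0\equiv1,\qquad W_g(v)\equiv v_{k(g)}\sum_{j>k(g)}\lambda_jW_{g[j]}(v).
\]
They do not depend on the stations. We write $W_g(v)=\sum_pw_g(p)\prod_kv_k^{p_k}$.

Since $k(g[j])\ge k(g)$, iteration of (\ref{eq:rec}) produces the semigroups in the order $e^{t_1\cL_{\sigma_1}}\cdots e^{t_{K-1}\cL_{\sigma_{K-1}}}$. If level $k$ occurs $p$ times, the time $t_k$ is integrated against
\[
\Gamma_{k,p}(dt)\equiv\frac{t^{p-1}}{(p-1)!}\,e^{-(\lambda-\sigma_k)t}\,dt ,
\]
with $\Gamma_{k,0}$ the unit mass at zero. All terms are positive, so this rearrangement is legitimate. The product of semigroups acts on $\chi_x$ through $K-1$ applications of (\ref{eq:semi}). This proves part (a) of the theorem below.

For generic rates, we claim that, for every $k\le k(g)$,
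\begin{equation}
\Phi_g=C\int\chi_{z^{(k)}}\,W_g(v)\prod_{i=k}^{K-1}\cK_{\sigma_i}(z^{(i+1)},dz^{(i)}),
\qquad v_i\equiv\frac1{\lambda+\muS-\tr z^{(i)}} .
\label{eq:claim}
\end{equation}
As $W_g$ involves only the $v_i$ with $i\ge k(g)$, Lemma~\ref{lem:pc} reduces the claim to the case $k=k(g)$. For $g=0$, that case is (\ref{eq:Phi0}). Otherwise we use induction on $\sum_i g_i$, and insert (\ref{eq:claim}) for each $g[j]$, with $k=k(g)$, into (\ref{eq:rec}). By (\ref{eq:pieri}), the semigroup multiplies the integrand by $\exp(-tE_{\sigma_k}(z^{(k)}))$. The two properties of $\cK$ permit the time integral to be taken first, and it produces the factor $v_k$. This proves the claim. Together with (\ref{eq:FPhi}), we have the following result.

\begin{theorem}\label{thm:joint}
Consider the stable preemptive network of Section~\ref{sec:dual}, with $n\ge1$ and $K\ge2$. Let $0\le m_1\le\dots\le m_K$ and $g_k=m_k-m_{k-1}$.

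\noindent{\rm(a)} For all rates,
\[
F(m)=C\muP^{-m_1}\sum_pw_g(p)\int\prod_{k<K}\Gamma_{k,p_k}(dt_k)
\int s_{m_1\one}(Z_1)\prod_{k<K}e^{-t_kE_{\sigma_k}(Z_k)}\,\Omega_{\sigma_k}(Z_k,Z_{k+1})\,dU_k ,
\]
where $Z_k=R_kU_k$ with $U_k\in U(N)$, $Z_K=x$, and $R_1>\dots>R_{K-1}>\max_j\mu_j$.

\noindent{\rm(b)} For generic rates, with $v$ as in {\rm(\ref{eq:claim})},
\begin{equation}
F(m)=C\muP^{-m_1}\int s_{m_1\one}(z^{(1)})\,W_g(v)\,\cK(dz^{(1)},\dots,dz^{(K-1)}).
\label{eq:main}
\end{equation}
This is a finite sum of integrals of bounded rational functions over tori of dimension at most $n(K-1)$.
\end{theorem}

Both expressions are symmetric in $\mu_1,\dots,\mu_n$. The order of the stations is thus immaterial, in line with Weber's interchangeability theorem for a single level \cite{Weber}.

\subsection{Two-Level Problem}
Let $K=2$, and write $a\equiv\sigma_1$, $b\equiv\sigma_2$ and $E\equiv E_a$. In this case $W_g=(\lambda_2v_1)^{g_2}$. Since $s_{\ell\one}(z)=(\det z)^\ell h_\ell(1/z)$, we have $\muP^{-\ell}s_{\ell\one}(z)=h_\ell(a/z)$ on the support of $\cK$. Taking the difference $F(\ell,\ell+m)-F(\ell-1,\ell+m)$ in (\ref{eq:main}) gives, for generic rates,
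\begin{equation}
\Pr(L_1=\ell,\,L_2\le m)=C\int\bigl[h_\ell(a/z)-u\,h_{\ell-1}(a/z)\bigr]u^m\,\cK_a(x,dz),
\qquad u\equiv\frac{\lambda_2}{\lambda_2+E(z)},
\label{eq:two}
\end{equation}
with $h_{-1}\equiv0$.

To check this, take $n=1$ and $\mu_1=1$, so that $a$ and $b$ are the quantities $r_{\rm hi}$ and $r$ of \cite{ZK}. Keeping the entry $\mu_1$ gives $u=1$ and the term $(1-a)a^\ell$, which is the high-priority marginal. Keeping the entry $b$ is admissible exactly when $a<b^2$. It gives $u=b$, and contributes
\[
(1-b)\,b^m\,(1-a/b^2)\,(a/b)^\ell
\]
to $\Pr(L_1=\ell,L_2=m)$ for $m\ge1$. This is the pole term of \cite{ZK}. Finally, $S=\emptyset$ gives $z=\sqrt a\,e^{\pm i\varphi}$. Then $h_\ell(a/z)=a^{\ell/2}\sin((\ell+1)\varphi)/\sin\varphi$, and $1/u$ runs over the interval with end-points $1+(1\pm\sqrt a)^2/\lambda_2$, which is the cut of \cite{ZK}.

\section{Sojourn-Time Distribution}
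\label{sec:delay}
Let $T$ be the stationary time from arrival at station $1$ to departure from station $n$ for a client of level $k$. For $k=1$, it is a sum of independent exponentials of rates $\mu_j-\lambda_1$ \cite{Reich}. For $k\ge2$, we may discard the lower levels and merge the higher ones. This leaves a two-level problem with
\[
a=\sigma_{k-1},\qquad b=\sigma_k,\qquad x=(b,\mu),\qquad C=\prod_j(1-b/\mu_j).
\]
In this section, genericity refers to this two-level problem.

Delete the low-level arrivals in $(-t,0]$, and let $M(t)$ be the number of clients that are then present at time zero. The deleted clients have no influence on the others. So $M(t)$ counts the high-level clients, together with the low-level clients that arrived before $-t$ and have not yet left. Campbell's formula gives
\begin{equation}
(b-a)\int_t^\infty ds\,\Pr(T>s)=\sum_{\ell\ge0}\Pr(M(t)>\ell)-\sum_{j=1}^n\frac a{\mu_j-a}.
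\label{eq:excess}
\end{equation}
In reversed time, the remaining arrivals have rate $a$ up to time $t$ and rate $b$ afterwards. Equations (\ref{eq:loynes}) and (\ref{eq:Phi0}) therefore give
\begin{equation}
\Pr(M(t)\le\ell)=C\muP^{-\ell}\,(e^{t\cL_a}\chi_x)(\ell\one).
\label{eq:Mt}
\end{equation}

For all stable rates, (\ref{eq:Mt}) can be expressed through determinants of size $N$. In (\ref{eq:semi}), expand the first factor of $\Omega_a$ as $1+(1-b/a)\sum_{p\ge1}(a\muP/\det Z)^p$. Then apply Weyl's integration formula, the bialternant formula for $s_{\ell\one}$ and Andr\'eief's identity to each term. The result is
\begin{equation}
\Pr(M(t)\le\ell)=C\muP^{-\ell}e^{-t(a+\muS)}\Bigl[\Delta_0+\Bigl(1-\frac ba\Bigr)\sum_{p\ge1}(a\muP)^p\Delta_p\Bigr],
\label{eq:det}
\end{equation}
where
\[
\Delta_p\equiv\det\bigl[\psi_{p-\ell_i+i-j}\bigr]_{i,j=1}^N,\qquad
\psi_r\equiv\sum_{i\ge\max(0,-r)}h_i(x)\,\frac{t^{r+i}}{(r+i)!},
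\]
with $\ell_1=\dots=\ell_n=\ell$ and $\ell_N=0$.

For generic rates, Lemma~\ref{lem:pc} turns (\ref{eq:Mt}) into $C\int h_\ell(a/z)e^{-tE(z)}\cK_a(x,dz)$. Label each term by the set $J$ of stations whose rates are \emph{not} kept. We call it a pole term if $b$ is kept, and a cut term otherwise.

The term $J=\emptyset$ has $z=(\mu,a)$ and $E=0$. It equals $\prod_j(1-a/\mu_j)\sum_{i\le\ell}h_i(a/\mu)$, which is the distribution function of the number of high-level clients. It therefore cancels the last sum in (\ref{eq:excess}). In every other term, $\rho_S>a$. All entries of $z$ then exceed $a$ in modulus, and $\sum_\ell h_\ell(a/z)=\prod_i(1-a/z_i)^{-1}$ uniformly. Differentiation of (\ref{eq:excess}) yields
\[
\Pr(T>t)=-\frac{C}{b-a}\int_{J\ne\emptyset}\frac{E(z)\,e^{-tE(z)}}{\prod_i(1-a/z_i)}\,\cK_a(x,dz).
\]

To write this out, let $z$ now denote only the $|J|+1$ entries other than the kept service rates, and put
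\[
E=a+\sum_{j\in J}\mu_j-\tr z,\qquad
\Psi_J(z)\equiv\prod_{i\notin J}\frac{\prod_l(1-z_l/\mu_i)}{(1-a/\mu_i)\prod_{j\in J}(1-\mu_j/\mu_i)},\qquad
Q_y\equiv\det(I-yZ^{-1}).
\]
Substitution of (\ref{eq:kernel}) completes the proof of the next theorem.

\begin{theorem}\label{thm:delay}
In the stable preemptive network, the sojourn-time distribution of a level $k\ge2$ is given for all rates by {\rm(\ref{eq:excess})} and {\rm(\ref{eq:det})}. For generic rates,
\[
\Pr(T>t)=\sum_{\emptyset\ne J\subset\{1,\dots,n\}}\bigl[P^J_{\rm pol}(t)+P^J_{\rm cut}(t)\bigr].
\]
With $Z=\rho U$ and $\rho^{|J|}=(a/b)\prod_{j\in J}\mu_j$, the pole term is
\[
P^J_{\rm pol}(t)=\frac{b}{a(b-a)}\prod_{j\in J}\Bigl(-\frac b{\mu_j}\Bigr)
\int_{SU(|J|)}dU\,\frac{E\,e^{-tE}\,\Psi_J(z)\det(I-Z/b)}{Q_a\prod_{j\in J}Q_{\mu_j}},\qquad z=(b,Z),
\]
if $\rho<b$, and is zero otherwise. With $Z=\rho U$ and $\rho^{|J|+1}=a\prod_{j\in J}\mu_j$, the cut term is
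\[
P^J_{\rm cut}(t)=\frac1a\prod_{j\in J}\Bigl(1-\frac b{\mu_j}\Bigr)
\int_{SU(|J|+1)}dU\,\frac{E\,e^{-tE}\,\Psi_J(z)}{Q_aQ_b\prod_{j\in J}Q_{\mu_j}},\qquad z=Z,
\]
if $\rho<\mu_i$ for all $i\notin J$, and is zero otherwise.
\end{theorem}

A check that involves both stations is available for $n=2$, $t=0$ and $a\to0$. At order $a^0$, the two pole terms with $|J|=1$ sum to one. At order $a$, these two terms, the two cut terms with $|J|=1$, and the pole term with $|J|=2$ contribute, respectively,
\[
\frac{(\mu_1-b)(\mu_2-b)}{b\mu_1\mu_2},\qquad-\frac1b,\qquad\frac{\mu_1+\mu_2-b}{\mu_1\mu_2}.
\]
The sum is zero, as it must be.

\subsection{Asymptotic Limits}
We now allow arbitrary stable rates. Let $\nu$ be the number of stations with $\mu_j=\mu_*$, and define
\begin{equation}
\beta\equiv\max(b,\sqrt{a\mu_*}),\qquad
\gamma\equiv\frac{(\beta-a)(\mu_*-\beta)}{\beta},\qquad
\theta\equiv\frac{\mu_*\gamma\,(\beta-a)}{\beta\,(\mu_*-a)} .
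\label{eq:gamma}
\end{equation}

Consider first the terms of Theorem~\ref{thm:delay} with $J=\{j\}$, and write $w=\mu_j$. The list consists of two numbers, $z$ and $z'=aw/z$. We have
\[
E=E(z,w)\equiv\frac{(z-a)(w-z)}z,\qquad
\Psi_{\{j\}}=\prod_{i\ne j}\Bigl[1+\frac{\mu_iE}{(\mu_i-a)(\mu_i-w)}\Bigr].
\]
In the cut term, $Q_a=E/w$ and $Q_w=E/a$. Haar measure becomes $\frac12(1-z/z')(1-z'/z)\,dz/(2\pi iz)$ on $|z|=\sqrt{aw}$, and
\[
\frac{(1-z/z')(1-z'/z)}{Q_b}=\frac{z-z'}{z-b}+\frac{z'-z}{z'-b}.
\]
The two fractions contribute equally. This suggests defining, for a function $B(E,w)$,
\begin{equation}
\cI[B](t,w)\equiv\oint_{|z|=R}\frac{dz}{2\pi iz}\,\frac{(w-b)(z-aw/z)}{(z-b)\,E}\,e^{-tE}B(E,w),\qquad b<R<|w|.
\label{eq:I}
\end{equation}
All our functions $B$ will be Laurent polynomials in $E$. For real $w$ with $aw\ne b^2$, moving the contour to $|z|=\sqrt{aw}$ gives
\begin{multline}
\cI[B]=1_{\{aw<b^2\}}\,\frac{b^2-aw}{b(b-a)}\,e^{-tE(b,w)}B(E(b,w),w)\\
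+\frac2\pi\int_0^\pi d\varphi\,\frac{aw(w-b)\sin^2\varphi}{E\,(aw+b^2-2b\sqrt{aw}\cos\varphi)}\,e^{-tE}B(E,w),
\label{eq:Ireal}
\end{multline}
where $E=a+w-2\sqrt{aw}\cos\varphi$ in the integral. For $B=\Psi_{\{j\}}$, these two terms are the expressions for $P^{\{j\}}_{\rm pol}$ and $P^{\{j\}}_{\rm cut}$.

These terms are singular when service rates coincide, so we combine those of the slowest stations. Fix $R$ and $\delta$ with $b<R<\mu_*-\delta$, such that the disc $|w-\mu_*|\le\delta$ contains no larger service rate. Set
\begin{equation}
Y(t)\equiv-\oint_{|w-\mu_*|=\delta}\frac{dw}{2\pi i}\;
\cI\Bigl[\frac{w-a}{wE}\prod_{i=1}^n\Bigl(1+\frac{\mu_iE}{(\mu_i-a)(\mu_i-w)}\Bigr)\Bigr](t,w).
\label{eq:Y}
\end{equation}
If the rates inside the disc are perturbed so as to be distinct, the pole at $w=\mu_j$ contributes $\cI[\Psi_{\{j\}}](t,\mu_j)$. In Appendix~\ref{app:rem} we prove that, for all stable rates, there is an $\eta>0$ with
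\begin{equation}
\Pr(T>t)=Y(t)+O(e^{-(\gamma+\eta)t}).
\label{eq:rem}
\end{equation}

Evaluating the residue at $\mu_*$ gives $Y=(-\partial_w)^{\nu-1}\cI[B]/(\nu-1)!$ at $w=\mu_*$, where
\[
B(E,w)=\frac{w-a}{wE}\Bigl(\mu_*-w+\frac{\mu_*E}{\mu_*-a}\Bigr)^{\nu}
\prod_{\mu_i>\mu_*}\Bigl[1+\frac{\mu_iE}{(\mu_i-a)(\mu_i-w)}\Bigr].
\]
The derivatives produce a polynomial in $t$ under the integral sign, whose leading term arises when all of them act on $e^{-tE}$. In each of the following cases, the dominant point is $z=\beta$, where $E=\gamma$ and $\partial_wE=1-a/\beta$. The resulting factor is
\[
(1-a/\beta)^{\nu-1}B(\gamma,\mu_*)=\theta^{\nu-1}\Lambda,\qquad
\Lambda\equiv\prod_{\mu_i>\mu_*}\Bigl[1+\frac{\mu_i\gamma}{(\mu_i-a)(\mu_i-\mu_*)}\Bigr].
\]

Suppose that $a\mu_*<b^2$. We differentiate (\ref{eq:Ireal}). In the integral, $E\ge(\sqrt{\mu_*}-\sqrt a)^2>\gamma$, so the first term dominates.

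Suppose that $a\mu_*>b^2$. Only the integral in (\ref{eq:Ireal}) is present, and every derivative retains the factor $\sin^2\varphi$. As $E=\gamma+\beta\varphi^2+O(\varphi^4)$, Laplace's method shows that the coefficient of each power of $t$ is $O(t^{-3/2}e^{-\gamma t})$. The highest power dominates, and its constant follows from $\frac2\pi\int_0^\infty\varphi^2e^{-t\beta\varphi^2}d\varphi=(\beta t)^{-3/2}/(2\sqrt\pi)$.

Suppose that $a\mu_*=b^2$. We differentiate (\ref{eq:I}) on its fixed contour. The coefficient of $t^p$ has the form $\oint e^{-tE}\phi_p(z)\,dz/(z-b)$, with $\phi_p$ holomorphic in $a<|z|<\mu_*$. Each such integral is $O(e^{-\gamma t})$. Indeed, the part involving $\phi_p(z)-\phi_p(b)$ can be taken on $|z|=b$, where $E\ge\gamma$. For the constant part, $E=\gamma+2b-z-b^2/z$ and
\[
\oint\frac{dz}{2\pi i}\,\frac{e^{t(z+b^2/z)}}{z-b}=\sum_{i\ge0}I_i(2bt)\le e^{2bt},
\]
where $I_i$ is the modified Bessel function. For $p=\nu-1$ the pole is cancelled, because $(z-b^2/z)/(z-b)=1+b/z$. Laplace's method on $|z|=b$ shows that this term has exact order $t^{\nu-3/2}e^{-\gamma t}$, so it dominates the others. Its constant follows from $\frac1{2\pi}\int_{-\infty}^\infty2e^{-tb\varphi^2}d\varphi=(\pi bt)^{-1/2}$.

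Collecting the constants, we arrive at the following.

\begin{theorem}\label{thm:tail}
For all stable rates in the preemptive network and every level $k\ge2$, with $a=\sigma_{k-1}$, $b=\sigma_k$ and the constants {\rm(\ref{eq:gamma})},
\[
\Pr(T>t)\sim c\,\Lambda\,\frac{(\theta t)^{\nu-1}}{(\nu-1)!}\;t^{-\alpha}e^{-\gamma t}\qquad(t\to\infty),
\]
where
\[
(\alpha,c)=
\begin{cases}
\Bigl(0,\ \dfrac{b^2-a\mu_*}{b(b-a)}\Bigr)&\text{for }a\mu_*<b^2,\\[2.5ex]
\Bigl(\dfrac12,\ \dfrac{\mu_*-b}{\gamma\sqrt{\pi b}}\Bigr)&\text{for }a\mu_*=b^2,\\[2.5ex]
\Bigl(\dfrac32,\ \dfrac{(\mu_*-b)\sqrt\beta}{2\sqrt\pi\,\gamma\,(\beta-b)^2}\Bigr)&\text{for }a\mu_*>b^2.
\end{cases}
\]
\end{theorem}

The factor $c\,t^{-\alpha}e^{-\gamma t}$ is the tail for a slowest station operating alone. Each faster station multiplies it by a constant, and each further slowest station adds a power of $t$.

For $n$ identical stations, compare $T$ with the sum $T'$ of $n$ independent single-station sojourn times. The single-station density is $\cI[E](t,\mu_*)$, which is asymptotic to $\gamma c\,t^{-\alpha}e^{-\gamma t}$ by the same analysis. After removal of the exponential, its $n$-fold convolution is asymptotic to $(\gamma c)^nt^{n-1}/(n-1)!$ when $\alpha=0$. It has order $t^{n/2-1}$ when $\alpha=1/2$, and order $t^{-3/2}$ when $\alpha=3/2$. Hence, in the pole regime,
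\[
\frac{\Pr(T>t)}{\Pr(T'>t)}\to\Bigl[1+\frac{a(\mu_*-b)^2}{(\mu_*-a)(b^2-a\mu_*)}\Bigr]^{n-1}.
\]
The ratio has order $t^{(n-1)/2}$ at the critical point, and order $t^{n-1}$ in the cut regime. The independence assumption is exact for the highest level. For $n\ge2$ identical stations, it underestimates the far tail of every other level.

\section{Marginal Distributions}
\label{sec:marg}
Clients of one level leave the network in their order of arrival, and are unaffected by later arrivals of that level. The distributional form of Little's law \cite{KS} then states that
\[
\Pr(L_k\ge m)=\Pr(T>\tau_m),
\]
where $\tau_m$ is independent of $T$ and is Erlang with $m$ phases of rate $\lambda_k$. For generic rates, the marginal distribution is thus obtained from Theorem~\ref{thm:delay} on replacing $e^{-tE}$ by $[\lambda_k/(\lambda_k+E)]^m$.

For the tail, absorb $e^{-\gamma t}$ into the Erlang density. This extracts the factor $[\lambda_k/(\lambda_k+\gamma)]^m$ and changes the rate to $\lambda_k+\gamma$. The new variable, divided by $m$, converges to $1/(\lambda_k+\gamma)$, with moments of each positive or negative order bounded for large $m$. Theorem~\ref{thm:tail} therefore implies, for all stable rates and $k\ge2$,
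\begin{equation}
\Pr(L_k\ge m)\sim\frac{c\,\Lambda\,\theta^{\nu-1}}{(\nu-1)!}
\Bigl(\frac m{\lambda_k+\gamma}\Bigr)^{\nu-1-\alpha}\Bigl(\frac{\lambda_k}{\lambda_k+\gamma}\Bigr)^m .
\label{eq:Ltail}
\end{equation}
For $n=1$, this agrees with the three asymptotic forms in \cite{ZK}.

Now let the same Poisson processes drive the non-preemptive network, whose variables we mark with a hat. The total counts at the stations are unchanged, so its stationary version is constructed in the same way. For the clients of levels $1,\dots,k$, (\ref{eq:lindley}) is replaced by
\[
-1\le\hat D_j(t)-\min_{u\le t}\{\hat D_{j-1}(u)+S_j(u,t]\}\le0 .
\]
The upper bound holds because each departure needs an arrival and a point of $S_j$. For the lower bound, take $u=t$ if no such client is at station $j$ at time $t$. Otherwise take $u$ just before the start of the current period during which one has been continuously present. Every point of $S_j$ in that period completes the service of such a client, with the possible exception of the first.

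The minimum is monotone in $\hat D_{j-1}$ and commutes with the addition of constants. Induction on $j$ gives $D_j-j\le\hat D_j\le D_j$. In combination with (\ref{eq:Ltail}), this proves our last result.

\begin{theorem}\label{thm:np}
For all stable rates, the stationary non-preemptive and preemptive networks can be coupled so that $M_k\le\hat M_k\le M_k+n$ for all $k$. Consequently $|\hat L_k-L_k|\le n$. For $k\ge2$ and large $m$, $\Pr(\hat L_k\ge m)$ lies between two positive constant multiples of $m^{\nu-1-\alpha}[\lambda_k/(\lambda_k+\gamma)]^m$.
\end{theorem}

\section{Conclusions}
The pole and cut of the Markovian priority queue are the rank-one case of a structure that solves the preemptive problem in series with level-independent service rates. It gives the joint distribution of the network-wide queue lengths for any number of stations and levels, together with the end-to-end delay distributions and their tails.

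Several questions remain open. We have not found the joint distribution of the levels at each individual station. For the non-preemptive network we have bounds and the order of the queue-length tails, but no exact formula. The numerical behaviour of the torus integrals has not been studied, and cancellation must be expected when service rates nearly coincide.

\appendix
\section{Survival Probability}
\label{app:surv}
We prove (\ref{eq:Phi0}). When $g=0$, the moves $\kappa\mapsto\kappa-\one$ occur at rate $\lambda$ forever. Set $H(\kappa)\equiv Cs_\kappa(\lambda,\mu)/s_\kappa(\mu)$. By (\ref{eq:pieri}), $\cL_\lambda\chi_x=0$, so $H$ is harmonic for the killed chain.

Extend $s_\xi(\mu)$ to non-increasing integer sequences by $s_{\xi-\one}(\mu)=s_\xi(\mu)/\muP$. Pieri's rule in the variables $1/\mu_j$ gives
\[
\frac{s_\kappa(\mu)}C=s_\kappa(\mu)\sum_{p\ge0}h_p(\lambda/\mu)=\sum_\xi\lambda^{|\kappa|-|\xi|}s_\xi(\mu).
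\]
The last sum runs over integer sequences with $\kappa_1\ge\xi_1\ge\kappa_2\ge\dots\ge\kappa_n\ge\xi_n$, and $p=|\kappa|-|\xi|$. By the branching rule, the terms with $\xi_n\ge0$ sum to $s_\kappa(\lambda,\mu)$. They include all terms with $p\le\kappa_n$. Hence
\[
C\sum_{p\le\kappa_n}h_p(\lambda/\mu)\le H(\kappa)\le1 ,
\]
and $H(\kappa)\to1$ as $\kappa_n\to\infty$.

From any state with $\kappa_n\le i$, the chain is killed within $i+1$ jumps with probability at least $[\lambda/(\lambda+\muS)]^{i+1}$. Therefore $\kappa_n\to\infty$ almost surely on the event of survival. The bounded martingale $H(\kappa(s))$, set to zero after killing, thus converges to the indicator of survival. Taking expectations shows that $H$ is the survival probability.

\section{Contour Deformation}
\label{app:pc}
We prove Lemma~\ref{lem:pc}. Fix $\kappa\in\cP$, and put $\phi(z)\equiv s_\kappa(z)(\det z-\det y)/(\det z-q)$. For $S\subset\{1,\dots,N\}$ and $d=N-|S|$, define $c_S\equiv\prod_{i\in S,\,j\notin S}(1-y_j/y_i)^{-1}$ and
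\[
X_S(R)\equiv\frac{c_S}{d!}\oint_{|z_l|=R}\ \prod_{l=1}^d\frac{dz_l}{2\pi iz_l}\;
\phi(y|_S,z)\prod_{l\ne l'}\Bigl(1-\frac{z_l}{z_{l'}}\Bigr)
\prod_{l=1}^d\frac{\prod_{i\in S}(1-z_l/y_i)}{\prod_{j\notin S}(1-y_j/z_l)} .
\]
The hypothesis for $|S|=N-1$ implies that $|\det y|\ne q$. Hence the term in which $S$ is the full set is $\phi(y)=0$.

Let $X(R)$ be the sum of $X_S(R)$ over all $S$ such that $|y_i|>R$ for every $i\in S$. For large $R$, only $S=\emptyset$ occurs, and $X(R)=s_\kappa(y)$ by (\ref{eq:repro}) and Weyl's formula. As $R\to0$, the last product tends to zero for every proper $S$, while the other factors stay bounded. So $X(R)\to0$. It remains to find the jumps of $X$, which can occur only at the radii $|y_j|$ and $\rho_S$.

There is no jump at a radius $R_0=|y_j|$. Let $S$ be a set that occurs for $R$ just above $R_0$. Since $\rho_S\ne R_0$, the function $\phi(y|_S,z)$ is holomorphic while all the $z_l$ lie in a thin annulus about that radius. We move the contours through this annulus one at a time. At $z_l=y_j$, the form $(1-y_j/z_l)^{-1}dz_l/z_l$ has residue one. The other factors of the last product that involve $z_l$ change $c_S$ into $c_{S\cup\{j\}}$. For each remaining variable $z_{l'}$, the Weyl density supplies $(1-z_{l'}/y_j)(1-y_j/z_{l'})$, which removes its pole at $y_j$ and adds the required numerator. The residue is therefore the integrand belonging to $S\cup\{j\}$. A set $S'$ of poles can be assigned to the variables in $d!/(d-|S'|)!$ ways. Thus
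\[
X_S(R_0+)=\sum_{S'\subset\{j:\,|y_j|=R_0\}}X_{S\cup S'}(R_0-),
\]
and summation over $S$ gives $X(R_0+)=X(R_0-)$.

The term $X_S$ is part of $X$ at $R=\rho_S$ exactly when $S$ is admissible. Write it as an integral over $Z=\omega U$, with $U\in SU(d)$ and $\omega$ uniform on $|\omega|=R$. Near $|\omega|=\rho_S$, the only singularities are the $d$ simple poles at $\omega^d=\omega_S^d$. At each of them, the quotient in $\phi$, multiplied by $d\omega/\omega$, has residue $(1-\det y/q)/d$. Haar measure on $SU(d)$ is invariant under multiplication by $d$-th roots of unity, so the $d$ poles contribute equally. Hence $X_S(\rho_S+)-X_S(\rho_S-)$ is the term of (\ref{eq:kernel}) belonging to $S$, applied to $s_\kappa$. These jumps sum to $s_\kappa(y)$, which proves the lemma.

\section{Remainder Estimate}
\label{app:rem}
We prove (\ref{eq:rem}). Theorem~\ref{thm:delay} supplies a pole/cut sum only for generic rates. We therefore perturb the rates, bound the remainder, and extrapolate back.

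Choose positive numbers $\vartheta_1,\dots,\vartheta_n$ that are linearly independent over $\mathbb Q$, and replace $\mu_j$ by $\mu_je^{\epsilon\vartheta_j}$. Let $r(t,\epsilon)$ be the resulting value of $\Pr(T>t)-Y(t)$, with the contours in (\ref{eq:I}) and (\ref{eq:Y}) held fixed. The symbols $\mu_j$, $\mu_*$ and $\gamma$ continue to denote unperturbed values.

\paragraph{Genericity.}
The logarithm of each ratio $\rho_S/x_j$ is affine in $\epsilon$. Its slope vanishes in only two cases. The first is $J=\emptyset$ with $x_j=b$. The second is a pole term with $|J|=1$, with $x_j$ the rate of the station in $J$. In both cases the ratio is $a/b\ne1$. So, for small $\epsilon>0$, the rates are generic and the collection of admissible sets does not depend on $\epsilon$. Moreover, each linear factor in the denominators of Theorem~\ref{thm:delay} has modulus at least a constant times $\epsilon$.

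\paragraph{Decay rates.}
In each term, $\operatorname{Re}E$ is bounded below by the value obtained on replacing the entries of $z$ by their moduli. Let $e$ be this value at $\epsilon=0$, and let $j$ be a slowest station in $J$. For a cut term, the inequality of arithmetic and geometric means gives
\[
(|J|+1)\rho\le2\sqrt{a\mu_j}+\sum_{i\in J\setminus\{j\}}\mu_i,
\qquad\text{so}\qquad
e\ge(\sqrt{\mu_j}-\sqrt a)^2\ge(\sqrt{\mu_*}-\sqrt a)^2\ge\gamma .
\]
For a pole term it gives
\[
|J|\rho\le\frac{a\mu_j}b+\sum_{i\in J\setminus\{j\}}\mu_i,
\qquad\text{so}\qquad
e\ge\frac{(b-a)(\mu_j-b)}b\ge\frac{(b-a)(\mu_*-b)}b .
\]
If this pole term is present for small $\epsilon>0$, then $\rho\le b$ at $\epsilon=0$. That forces $a\mu_j\le b^2$, so $\beta=b$ and the last expression equals $\gamma$.

In both cases the first inequality is strict if $|J|\ge2$, because $\sqrt{a\mu_j}$ and $a\mu_j/b$ are smaller than $\mu_j$. The comparison with $\mu_*$ is strict if $\mu_j>\mu_*$. Thus $e>\gamma$, except when $J=\{j\}$ and $\mu_j=\mu_*$. For such $J$, the cut term is present when $\epsilon$ is small, so by (\ref{eq:Ireal}) and (\ref{eq:Y}) the exceptional terms sum to $Y$. Hence there are positive constants $\eta$, $p$, $C_1$ and $\epsilon_0$ such that
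\begin{equation}
|r(t,\epsilon)|\le C_1\epsilon^{-p}e^{-(\gamma+2\eta)t},\qquad 0<\epsilon\le\epsilon_0,\quad t\ge0 .
\label{eq:real}
\end{equation}

\paragraph{Analyticity.}
Let the tagged client arrive at time zero. The event $\{T>t\}$ is determined by the numbers $G_j$ of clients of levels $1,\dots,k$ that it finds at the stations, together with the higher-level arrivals and the processes $S_j$ on $(0,t]$. Since Poisson arrivals see the stationary distribution, the $G_j$ are independent and geometric with ratios $b/\mu_j$. The perturbed probability is thus the unperturbed expectation of the indicator of $\{T>t\}$ multiplied by
\[
\prod_{j=1}^n\frac{1-be^{-\epsilon\vartheta_j}/\mu_j}{1-b/\mu_j}\,
\exp\Bigl(\epsilon\vartheta_j\bigl(S_j(0,t]-G_j\bigr)-\mu_jt\,(e^{\epsilon\vartheta_j}-1)\Bigr).
\]
This expectation is holomorphic in a complex disc $|\epsilon|\le\epsilon_1$ that does not depend on $t$, and is bounded there by $C_2e^{C_2t}$. The same is true of $Y$, directly from (\ref{eq:Y}), and hence of $r$.

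\paragraph{Extrapolation.}
Fix an integer $m\ge1$. By Cauchy's estimates, for all small $\epsilon>0$, the $m$-th finite difference satisfies
\[
\Bigl|\sum_{i=0}^m(-1)^i\binom mi\,r(t,i\epsilon)\Bigr|\le C_3\,\epsilon^me^{C_2t},
\]
with $C_3$ independent of $t$ and $\epsilon$. Take $\epsilon=e^{-\eta t/p}$, with $t$ large. By (\ref{eq:real}), the terms with $i\ge1$ are $O(e^{-(\gamma+\eta)t})$. So is the right-hand side, provided that $m\eta/p\ge C_2+\gamma+\eta$. It follows that $r(t,0)=O(e^{-(\gamma+\eta)t})$, which is (\ref{eq:rem}).

\end{document}
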